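\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sU}{\mathsf{U}}
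\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Statistical Price of Univariate Losses for Macro-AUC\\ in Multi-label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Macro-AUC is usually optimized through a pairwise loss, a univariate loss, or a class-reweighted univariate loss. Existing upper bounds suggest that the first and the last are equally good. We determine the worst-case learning rates of all three for kernel methods, up to constants, and prove that they are polynomially different. Under a standard approximation condition with exponent two, a label of prevalence $\tau$ is learned from $n$ examples at rate $(n\tau)^{-1/2}$ with the pairwise loss, $(n\tau)^{-1/3}$ with the reweighted loss, and $(n\tau^2)^{-1/3}$ with the unweighted loss. The first rate is minimax optimal. The lower bounds for the other two hold on noise-free data and cover the hinge, logistic and focal losses, even if an oracle tunes the loss, the regularization and, in the reweighted case, the class weights after seeing the sample. No monotone combination of a fixed number of univariate predictors is optimal either, and for rare labels we find the exact exponent for each ensemble size. Finally, in the infinite-sample limit we determine the best guarantee of a convex univariate loss exactly.
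\end{abstract}

\section{Introduction}

Predictors in Multi-Label Learning (MLC) are often judged by Macro-AUC, the average over the labels of the area under the ROC curve. This measure compares pairs of examples. The predictors, however, are mostly trained with a univariate loss such as the cross-entropy, which looks at one example at a time. As most labels are rare, the loss is often reweighted or reshaped \citep{lin2017,wu2020,ridnik2021}.

\citet{wu2023} began the generalization analysis of this practice. They studied three kernel algorithms: $\cA^{pa}$ with a pairwise loss, $\cA^{u_1}$ with the plain univariate loss, and $\cA^{u_2}$ with a class-balanced univariate loss. Their bounds for $\cA^{pa}$ and $\cA^{u_2}$ have complexity terms of the same order, while the bound for $\cA^{u_1}$ is larger by the inverse frequency of the rarest label. They inferred that $\cA^{u_1}$ is probably the worst and that the other two are probably comparable. The latter inference agrees with a long line of work on binary AUC \citep{rudin2009,kotlowski2011,agarwal2014,lyu2018}. But a comparison of upper bounds can prove neither statement, so the underlying question has remained open:
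\begin{quote}
\emph{Does a univariate loss need more data than a pairwise loss to reach a given Macro-AUC, and how much of the difference can reweighting remove?}
\end{quote}

\begin{table}[t]
\centering\small
\caption{Worst-case rates under Assumption~\ref{as:main}, tight up to constants. Here $\tau_k$ is the prevalence of label $k$. The rate for Macro-AUC is the average over $k$ of the entries, each capped at $1$.}
\label{tab:main}
\medskip
\begin{tabular}{llll}
\toprule
Algorithm & Rate for label $k$ & Case $\beta=2$ & The lower bound covers\\
\midrule
$\cA^{pa}$ (pairwise) & $(n\tau_k)^{-\frac{\beta}{\beta+2}}$ & $(n\tau_k)^{-1/2}$ & all learning algorithms\\[3pt]
$\cA^{u_2}$ (reweighted) & $(n\tau_k)^{-\frac{\beta}{\beta+4}}$ & $(n\tau_k)^{-1/3}$ & all regular losses and class weights\\[3pt]
$\cA^{u_1}$ (unweighted) & $\tau_k^{-\frac{2}{\beta+4}}(n\tau_k)^{-\frac{\beta}{\beta+4}}$ & $(n\tau_k^2)^{-1/3}$ & all regular unweighted losses\\
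\bottomrule
\end{tabular}
\end{table}

We answer this question with matching upper and lower bounds (Table~\ref{tab:main}). The first inference is right: without reweighting, a rare label costs polynomially more data, and additional negative examples can make the predictor worse. The second fails in the worst case. Reweighting removes the extra dependence on the imbalance, but leaves a suboptimal exponent in the sample size. For $\beta=2$, the three algorithms need respectively
\[
\frac{1}{\tau\varepsilon^2},\qquad \frac{1}{\tau\varepsilon^3},\qquad \frac{1}{\tau^2\varepsilon^3}
\]
examples to reach risk $\varepsilon$, in the order of the table. To our knowledge, these separations are new even for a single label.

The gaps are not caused by label noise or misspecification, since the hard distributions are linearly separable. Nor are they caused by poor tuning. One distribution defeats all regular losses, class weights, intercepts and regularization strengths at once, on the same sample. Ensembles narrow the gap without closing it: for $\beta=2$ and rare labels, the best combination of $J=1,2,3,\dots$ univariate predictors has exponent $\frac13,\frac37,\frac7{15},\dots$.

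Technically, the upper bounds rest on a sharp square-root inequality between the univariate and pairwise hinge risks. The lower bounds rest on a new construction in which the first-order conditions of a univariate objective allow it to rank correctly at most one of several groups of pairs. Section~\ref{sec:sketch} gives the idea, and the appendices contain complete proofs.

\section{Preliminaries}

\textbf{Notations.} Vectors are bold, $[K]=\{1,\dots,K\}$, and $h(t)=\max\{0,1-t\}$ is the hinge loss. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. Constants may depend on the parameters $\beta,c_0,M,J$ introduced below, but never on $n$, $K$ or the prevalences.

\subsection{Problem Setting}

We identify an input with its kernel feature vector, so $\x$ lies in the unit ball of an infinite-dimensional separable Hilbert space. The sample $S=\{(\x_i,\y_i)\}_{i=1}^n$ is drawn i.i.d.\ from a distribution $P$, with $\y_i\in\{-1,+1\}^K$. Label $k$ has prevalence $\tau_k=P(y_k=1)\in[1/n,1/2]$ and class-conditional input distributions $P_k^+$ and $P_k^-$. Let $m_k=n\tau_k$ be its expected number of positives, and let $n_k^+,n_k^-$ be the observed class sizes.

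\subsection{Evaluation Measure and Risk}

Let $\x^+\sim P_k^+$ and $\x^-\sim P_k^-$ be independent. The risk of $f=(f_1,\dots,f_K)$ is one minus its Macro-AUC:\footnote{Counting a tie as half an error changes our lower bounds by a factor of at most two.}
\[
R_{0/1}(f)=\frac1K\sum_{k=1}^K R_k(f_k),\qquad R_k(f_k)=\Pr\big(f_k(\x^+)\le f_k(\x^-)\big).
\]
The pairwise hinge risk and the two class-wise hinge risks are
\[
R_k^{pa}(\w)=\E\, h(\ip{\w}{\x^+-\x^-}),\qquad H_k^+(f_k)=\E\, h(f_k(\x^+)),\qquad H_k^-(f_k)=\E\, h(-f_k(\x^-)).
\]
A hat means that $P_k^\pm$ are replaced by their empirical versions. We drop the index $k$ when the label is fixed.

\section{Methods}

\subsection{Surrogate Losses}

The upper bounds use the hinge loss, whereas the lower bounds cover a much larger family. Let $\ell$ be a nonincreasing function of the margin that is convex or differentiable. A \emph{slope} of $\ell$ at $t$ is the negative of a subgradient, or of the derivative, at $t$.

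\begin{definition}[\textbf{Regular loss}]\label{def:regular}
Let $M\ge1$. The loss $\ell$ is $M$-regular if, whenever $t<t'$ or $t\le0$, every slope at $t'$ is at most $M$ times every slope at $t$.
\end{definition}

In words, a misclassified example receives a nearly maximal gradient, and a better classified example never receives a much larger one. Regularity is preserved by a positive weight, a temperature, or an added margin. Every nonincreasing convex $L$-Lipschitz loss with $\ell'(0)<0$ is $L/|\ell'(0)|$-regular. In particular, $M=1$ for the hinge loss and $M=2$ for the logistic loss. The nonconvex focal loss with parameter $\gamma$ \citep{lin2017} is $(1+\gamma)2^{1+\gamma}$-regular.\footnote{With $p=1/(1+e^{-t})$, its slope is $(1-p)^\gamma(1-p+\gamma p\ln(1/p))$, which lies between $(1-p)^{1+\gamma}$ and $(1+\gamma)(1-p)^{1+\gamma}$.} We fix $M$ from now on.

\subsection{Learning Algorithms}

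Each label is treated separately, and the output is $0$ if $n^+n^-=0$. Otherwise, let $\nu=\min\{n^+,n^-\}$. For class weights $a_+,a_->0$, let $\omega=\max\{a_+/n^+,a_-/n^-\}$. Define
\begin{align*}
\cA^{pa}:&\quad \min_{\w}\ \widehat R^{pa}(\w)+\frac{16}{\nu}\|\w\|^2,\\
\cA(a_+,a_-):&\quad \min_{f=\ip{\w}{\cdot}+b}\ a_+\widehat H^+(f)+a_-\widehat H^-(f)+16\,\omega\,(\|\w\|^2+b^2).
\end{align*}
Set $\cA^{u_1}=\cA(n^+/n,n^-/n)$ and $\cA^{u_2}=\cA(1,1)$. These are the algorithms of \citet{wu2023} with an intercept and an explicit label-wise regularization strength. They have no parameter left to tune. In the lower bounds, by contrast, every parameter may be tuned.

\begin{definition}[\textbf{Univariate fits and their ensembles}]\label{def:fit}
A function $f=\ip{\w}{\cdot}+b$ is a \emph{fit} for label $k$ on $S$ if, for some $\lambda>0$ and some $M$-regular losses $\ell_{\y}$ indexed by the label vectors, $\w$ is a stationary point of
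\[
\w\mapsto\sum_{i=1}^n\ell_{\y_i}\big(y_{ik}(\ip{\w}{\x_i}+b)\big)+\lambda\|\w\|^2 .
\]
That is, $2\lambda\w=\sum_i g_iy_{ik}\x_i$, where $g_i$ is a slope of $\ell_{\y_i}$ at $y_{ik}f(\x_i)$. The fit is \emph{unweighted} if all $\ell_{\y}$ are equal.

Let $\cU_J(S)$ be the set of predictors whose $k$-th component, for every $k$, is a coordinatewise nondecreasing function of $J$ fits for label $k$. Define $\cU_{\mathrm{unw}}(S)$ in the same way, with any finite number of unweighted fits.
\end{definition}

The intercept $b$ is arbitrary, so it may be absent, penalized or free. The set $\cU_1(S)$ contains the output of $\cA^{u_2}$, every cost-sensitive SVM, and every weighted $\ell_2$-regularized logistic regression. For suitable $M$, it also covers the distribution-balanced loss \citep{wu2020} and the asymmetric loss without probability shifting \citep{ridnik2021}. The set $\cU_{\mathrm{unw}}(S)$ contains the output of $\cA^{u_1}$. It also covers logit adjustment \citep{menon2021} and nonnegative class-dependent margins \citep{cao2019}, which amount to a change of $b$ and a common margin.

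\section{Theoretical Results}

We first relate the surrogate risks. \citet{wu2023} observed empirically that the pairwise and reweighted risks are comparable, and noted that they could not formalize this. The general relation involves a square root.

\begin{lemma}[\textbf{The relationship between univariate and pairwise risks}]\label{lem:sqrt}
For any $P^+,P^-$, any $\w$ and any $a_+,a_->0$, there are $s\in[0,2]$ and $|b|\le1+2\|\w\|$ such that $f=s\ip{\w}{\cdot}+b$ satisfies
\[
a_+H^+(f)+a_-H^-(f)\le2\sqrt{a_+a_-R^{pa}(\w)} .
\]
\end{lemma}

\begin{remark}
Theorem~\ref{thm:pop} below implies that the exponent and the constant are optimal. Nothing is lost in the other direction, since convexity gives $R^{pa}(\w/2)\le\frac12(H^+(f)+H^-(f))$ for $f=\ip{\w}{\cdot}+b$.
\end{remark}

This lemma lets us measure all three algorithms against the same benchmark.

\begin{theorem}[\textbf{The base theorem}]\label{thm:base}
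There is a universal constant $C$ such that, for every $P$, $k$ and $\w$, with $\Delta=C(1+\|\w\|^2)/m_k$,
\begin{align*}
\E R_k(\cA^{pa})&\le 2R_k^{pa}(\w)+\Delta,\\
\E R_k(\cA^{u_2})&\le 2\sqrt{R_k^{pa}(\w)}+\Delta,\\
\E R_k(\cA^{u_1})&\le 4\sqrt{R_k^{pa}(\w)/\tau_k}+\Delta .
\end{align*}
\end{theorem}

To turn these bounds into rates, we use the pairwise form of the usual polynomial approximation condition for kernel methods \citep{steinwart2008}. Fix $\beta>0$ and $c_0\ge1$.

\begin{assumption}[\textbf{The approximation condition}]\label{as:main}
For every $k\in[K]$ and $\Lambda\ge1$, there is a $\w$ with $\|\w\|\le\Lambda$ and $R_k^{pa}(\w)\le c_0\Lambda^{-\beta}$.
\end{assumption}

For example, this holds with $\beta=2$ if each label is separated by a hyperplane and the distance to the hyperplane has a bounded density in both classes. Let $\cP$ be the set of distributions with prevalences $\tau_1,\dots,\tau_K$ that satisfy Assumption~\ref{as:main}.

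Our upper bounds hold for all prevalences. In the lower bounds, we take each $\tau_k$ in $\{1/4,1/8,1/16,\dots\}$; rounding to this grid changes the rates below only by constant factors. All hard distributions have finite support and span $O(n)$ dimensions, so the lower bounds apply to ordinary linear models.

\subsection{General Case}

The next three theorems are our main results.

\begin{theorem}[\textbf{The rate of the pairwise loss}]\label{thm:pa}
With the infimum taken over all learning algorithms,
\[
\inf_{\cA}\sup_{P\in\cP}\E R_{0/1}(\cA)\ \asymp\ \sup_{P\in\cP}\E R_{0/1}(\cA^{pa})\ \asymp\ \frac1K\sum_{k=1}^K m_k^{-\frac{\beta}{\beta+2}} .
\]
\end{theorem}

Thus $\cA^{pa}$ is minimax optimal, and it does not need to know $\beta$.

\begin{theorem}[\textbf{The rate of reweighted univariate losses}]\label{thm:u2}
\[
\sup_{P\in\cP}\E\inf_{f\in\cU_1(S)}R_{0/1}(f)\ \asymp\ \sup_{P\in\cP}\E R_{0/1}(\cA^{u_2})\ \asymp\ \frac1K\sum_{k=1}^K m_k^{-\frac{\beta}{\beta+4}} .
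\]
\end{theorem}

The infimum is inside the expectation. The lower bound therefore applies to an oracle that knows $P$, sees $S$, and then picks the best loss, weights, intercept and $\lambda$ for each label. In particular, it applies to any choice of these by cross-validation.

\begin{theorem}[\textbf{The rate of unweighted univariate losses}]\label{thm:u1}
\[
\sup_{P\in\cP}\E\inf_{f\in\cU_{\mathrm{unw}}(S)}R_{0/1}(f)\ \asymp\ \sup_{P\in\cP}\E R_{0/1}(\cA^{u_1})\ \asymp\ \frac1K\sum_{k=1}^K\min\Big\{1,\ \tau_k^{-\frac{2}{\beta+4}}m_k^{-\frac{\beta}{\beta+4}}\Big\} .
\]
\end{theorem}

The first two rates depend only on the numbers of positives. The third also deteriorates as the number of negatives grows.

\subsection{Equal Prevalences and High Imbalance}

Substituting $\tau_k=\tau$ in the three theorems gives the following.

\begin{corollary}[\textbf{Sample complexities}]
Let all $\tau_k=\tau$, and let $\varepsilon$ be below a suitable constant. The sample sizes at which $\cA^{pa}$, $\cA^{u_2}$ and $\cA^{u_1}$ reach worst-case risk $\varepsilon$ have the respective orders
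\[
\tau^{-1}\varepsilon^{-1-2/\beta},\qquad \tau^{-1}\varepsilon^{-1-4/\beta},\qquad \tau^{-1-2/\beta}\varepsilon^{-1-4/\beta}.
\]
\end{corollary}

\begin{corollary}[\textbf{Highly imbalanced case}]
Let all $\tau_k=\tau$, with $n\tau\to\infty$ and $\tau\le n^{-\beta/(\beta+2)}$. The worst-case risks of $\cA^{pa}$ and $\cA^{u_2}$ tend to zero. That of the best predictor in $\cU_{\mathrm{unw}}(S)$ stays bounded away from zero.
\end{corollary}

\subsection{Ensembles of Univariate Fits}

One may try to evade Theorem~\ref{thm:u2} by training several predictors with different class weights and then averaging or voting. Put
\[
\theta=1+\frac\beta2,\qquad s_J=\frac\beta2\cdot\frac{\theta^J-1}{\theta^{J+1}-1}.
\]
Then $s_1=\beta/(\beta+4)$, and $s_J$ increases strictly to $\beta/(\beta+2)$.

\begin{theorem}[\textbf{The rate of $J$ univariate fits}]\label{thm:ens}
For every fixed $J\ge1$, there is a constant $c>0$ such that
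\[
\sup_{P\in\cP}\E\inf_{f\in\cU_J(S)}R_{0/1}(f)\ \ge\ \frac cK\sum_{k=1}^K m_k^{-s_J}.
\]
If all $\tau_k\le n^{-1/2}$, this rate is attained by an explicit ensemble of $J$ weighted hinge fits per label, with weights depending only on $m_k$, $\beta$ and $J$.
\end{theorem}

\subsection{Surrogate Losses in the Infinite-Sample Limit}

Convex losses with unbounded slopes, such as the squared hinge and exponential losses, are not regular. The next result includes them, and has exact constants. Consider one label. Let $\ell\ge0$ be convex and nonincreasing with $\ell'(0)<0$, let $\rho\ge1$, and let $f_\lambda=\ip{\w}{\cdot}+b$ minimize
\[
\E\,\ell(f(\x^+))+\rho\,\E\,\ell(-f(\x^-))+\lambda(\|\w\|^2+b^2).
\]
The balanced loss has $\rho=1$ and the unweighted loss has $\rho=(1-\tau)/\tau$. Ratios below one follow by exchanging the classes. For $\varepsilon>0$, define
\[
W(\ell,\rho,\varepsilon)=\sup\Big\{\inf_{\lambda>0}R(f_\lambda)\ :\ (P^+,P^-)\text{ with }R^{pa}(\w)\le\varepsilon\text{ for some }\w\Big\}.
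\]

\begin{theorem}[\textbf{The exact guarantee of convex univariate losses}]\label{thm:pop}
For every such $\ell$,
\[
W(\ell,\rho,\varepsilon)\ge\min\{1,\sqrt{\rho\varepsilon}\},
\]
with equality for the hinge loss. If $\ell$ is not Lipschitz, then $W(\ell,\rho,\varepsilon)=1$ for all $\rho$ and $\varepsilon$.
\end{theorem}

The corresponding quantity for the pairwise hinge loss is at most $\varepsilon$. Among convex univariate losses, the balanced hinge loss is therefore optimal, and it still loses a square root.

\subsection{Comparison and Discussion}

\begin{itemize}
\item \textbf{$\cA^{u_2}$ vs $\cA^{u_1}$.} Reweighting saves a factor of order $\tau^{-2/\beta}$ in the sample size. Logit shifts, margins and a symmetric focal term cannot replace it. Each label pays only for its own imbalance, so the rarest label does not multiply the whole bound.
\item \textbf{$\cA^{pa}$ vs $\cA^{u_2}$.} The pairwise loss saves a further factor of order $\varepsilon^{-2/\beta}$, even for frequent labels. The two algorithms have the same estimation term in Theorem~\ref{thm:base}, which is why a comparison of complexity terms does not distinguish them. The difference is that $\cA^{u_2}$ needs a predictor of much larger norm to make its own surrogate risk small.
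\item \textbf{Scope.} These are worst-case statements about kernel and linear models with a quadratic penalty. They are compatible with similar performance on a given benchmark. For losses with unbounded slopes we prove only Theorem~\ref{thm:pop}, in which the norm of the benchmark is unrestricted. Bounded losses such as the ramp loss are not covered.
\end{itemize}

\subsection{Proof Sketch}\label{sec:sketch}

\emph{Step 1: upper bounds.} Our regularization strengths ensure that replacing a training pair moves every score by at most $1/4$. The expected risk is then bounded by a constant times the empirical surrogate risk, which Lemma~\ref{lem:sqrt} controls.

\emph{Step 2: lower bounds.} Take $J=1$. We create two groups of pairs, each of probability about $r$. One involves an $r$-fraction of the positives, and the other an $r$-fraction of the negatives. Each group has a feature that ranks it correctly. Using both features, however, misorders one further positive atom and one further negative atom, each of conditional mass about $r$.

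This conflict costs only about $r^2$ in pairwise risk. A univariate loss must misclassify one of the two atoms, and the gradient of that atom then outweighs the gradient that supports one of the two features. The comparison takes place within a class, so class weights do not affect it.

Finally, we make the conflict removable at norm about $\sqrt{mr}$, and arrange that a fit which removes it overfits the first group. Assumption~\ref{as:main} then permits $r^2\asymp(mr)^{-\beta/2}$, that is, $r\asymp m^{-\beta/(\beta+4)}$.

\section{Related Work}

\textbf{Consistency and regret.} \citet{kotlowski2011}, \citet{agarwal2014} and \citet{gao2015} bound the AUC regret by univariate surrogate regrets, and \citet{rudin2009} relate AdaBoost to RankBoost. These results give sufficient conditions for univariate training to succeed. They do not compare sample complexities. \citet{lyu2018} bound the empirical AUC risk by an SVM-like objective. On the negative side, \citet{cortes2003} show that classifiers with equal error can have very different AUC, and \citet{rudin2018} show that convex proxies can optimize rank statistics poorly. \citet{zhou2023} compare AUC optimizers with standard classifiers experimentally, and \citet{chen2026} study the dynamics of pairwise training.

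\textbf{Generalization.} The closest work is \citet{wu2023}. \citet{shao2025} sharpen its bounds with local Rademacher complexities, obtaining fast upper bounds for the surrogate risk. Fast rates for empirical ranking risk minimization go back to \citet{clemencon2008}. Our upper bounds use the stability method of \citet{bousquet2002}, which \citet{agarwal2005} brought to bipartite ranking. The proof of Lemma~\ref{lem:sqrt} uses SVM duality in the spirit of \citet{bennett2000}. The ensemble in Theorem~\ref{thm:ens} follows the idea of overlaying classifiers \citep{clemencon2010}; our contribution there is the choice of weights and the matching lower bound.

\textbf{Limits of surrogate losses.} In classification, \citet{long2010} use small atomic distributions to defeat all convex potentials, and \citet{bendavid2012} prove a worst-case optimality property of the hinge loss. Theorem~\ref{thm:pop} is in this tradition. Under imbalance, \citet{owen2007} identifies the limit of unweighted logistic regression, and \citet{chaudhuri2023} explain why discarding majority examples can improve worst-group error.

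\section{Conclusion}

Pairwise, reweighted and unweighted losses have three different worst-case learning rates for Macro-AUC. Reweighting removes the extra cost of label-wise imbalance. No choice of regular univariate loss, and no monotone ensemble of a fixed number of them, recovers the optimal dependence on the sample size, which the pairwise hinge loss attains without tuning. The finite-sample rates of losses outside the regular family, and of models with learned features, remain open.

\appendix

\section{General Techniques}

\subsection{Proof of Lemma~\ref{lem:sqrt}}

Let $z^\pm=\ip{\w}{\x^\pm}$ and
\[
G(s,b)=a_+\E\, h(sz^++b)+a_-\E\, h(-sz^--b).
\]
For $s\in[0,2]$, clipping $b$ to $|b|\le1+2\|\w\|$ does not increase $G$. So $G$ has a minimizer $(s,b)$ over $[0,2]\times\mathbb R$ with $b$ in this range.

The subgradient optimality condition provides measurable weights $u=u(z^+)\in[0,a_+]$ and $v=v(z^-)\in[0,a_-]$, namely $a_\pm$ times slopes of $h$, with the following properties. First,
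\[
a_+h(sz^++b)=u\,(1-sz^+-b),\qquad a_-h(-sz^--b)=v\,(1+sz^-+b).
\]
Second, optimality in $b$ gives $\E u=\E v=:Z$. Third, with $\Gamma=\E uz^+-\E vz^-$, optimality in $s$ gives $s=2$ if $\Gamma>0$ and $s=0$ if $\Gamma<0$. Therefore
\[
G(s,b)=2Z-s\Gamma=2\min\{Z,\,Z-\Gamma\}.
\]
Both terms in the minimum are nonnegative because $G\ge0$. By independence of $z^+$ and $z^-$, their product is
\[
Z(Z-\Gamma)=\E\big[uv\,(1-z^++z^-)\big]\le a_+a_-R^{pa}(\w).
\]
The minimum of two nonnegative numbers is at most their geometric mean. \qed

\medskip
The predictor in Lemma~\ref{lem:sqrt} satisfies $\|s\w\|^2+b^2\le12(1+\|\w\|^2)$. Applying the lemma to the empirical distributions, we find that the output $f$ of $\cA(a_+,a_-)$ obeys, for every $\w$,
\begin{equation}\label{eq:emp}
a_+\widehat H^+(f)+a_-\widehat H^-(f)\le2\sqrt{a_+a_-\widehat R^{pa}(\w)}+192\,\omega\,(1+\|\w\|^2).
\end{equation}

\subsection{Stability}

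\begin{lemma}[\textbf{Replacing one pair}]\label{lem:stab}
Replacing one positive and one negative training input changes the output of $\cA^{pa}$ or $\cA(a_+,a_-)$ by at most $1/4$ at every point of the unit ball.
\end{lemma}

\begin{proof}
Suppose two objectives each consist of a convex function plus $\lambda\|\cdot\|^2$, and their difference is $L$-Lipschitz. If their minimizers are at distance $d$, adding the two strong convexity inequalities gives $2\lambda d^2\le Ld$.

For $\cA^{pa}$, at most a fraction $2/\nu$ of the terms change, and each term is $2$-Lipschitz. Hence $L\le8/\nu$ and $d\le1/4$. For $\cA(a_+,a_-)$, the difference consists of four terms that are $\sqrt2\,\omega$-Lipschitz in $(\w,b)$. Hence $d\le\sqrt2/8$, and the scores change by at most $\sqrt2\,d\le1/4$.
\end{proof}

\subsection{Comparing Sample Counts}

Write $\#X$ for the number of sample points in a set $X$.

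\begin{lemma}[\textbf{Comparison of counts}]\label{lem:count}
If $X,Y$ are disjoint and $P(Y)\le\zeta P(X)$, then $\Pr(\#X<L\,\#Y)\le(L+1)\zeta$ for every $L>0$.
\end{lemma}

\begin{proof}
Condition on $\#X+\#Y=t$. The event is empty if $t=0$. Otherwise it says that $\#Y>t/(L+1)$, while $\#Y$ has conditional mean at most $\zeta t$. Apply Markov's inequality.
\end{proof}

\section{Upper Bounds for Macro-AUC}

\subsection{Proof of Theorem~\ref{thm:base}}\label{app:base}

Fix a label and condition on its values in the sample, assuming $\nu\ge1$. The positive and negative inputs are then independent samples from $P^+$ and $P^-$, so $\E\widehat R^{pa}(\w)=R^{pa}(\w)$.

Let $f$ be the output, and let $(\x^+,\x^-)$ be a uniformly random training pair. Let $f'$ be the output when this pair is replaced by an independent copy. Then $f'$ has the same law as $f$ and is independent of the pair. By Lemma~\ref{lem:stab},
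\[
\E R(f)=\Pr\big(f'(\x^+)\le f'(\x^-)\big)\le\Pr\big(f(\x^+)-f(\x^-)\le\tfrac12\big).
\]
On the last event, $2h(f(\x^+)-f(\x^-))\ge1$ and $h(f(\x^+))+h(-f(\x^-))\ge1$. For $\cA^{pa}$, comparing the objective with its value at $\w$ gives
\[
\E R(f)\le2R^{pa}(\w)+32\|\w\|^2/\nu .
\]
For the univariate algorithms, divide \eqref{eq:emp} by $\min\{a_+,a_-\}$ and use Jensen's inequality. This gives
\[
\E R(f)\le2\sqrt{\rho R^{pa}(\w)}+192(1+\|\w\|^2)/\nu,
\]
where $\rho$ is the ratio of the larger class weight to the smaller. We have $\rho=1$ for $\cA^{u_2}$ and $\rho\le n/\nu$ for $\cA^{u_1}$.

It remains to average over the labels. The counts $n^\pm$ are binomial with means at least $m$, so $\E[1/(n^\pm+1)]\le1/m$. Hence $\E[\nu^{-1};\nu\ge1]\le4/m$. Also, $\Pr(\nu=0)\le2e^{-m}\le1/m$. One more application of Jensen's inequality completes the proof. \qed

\subsection{Upper Bounds in Theorems~\ref{thm:pa}, \ref{thm:u2} and~\ref{thm:u1}}

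Apply Theorem~\ref{thm:base} to the vector given by Assumption~\ref{as:main}, with respectively
\[
\Lambda=m_k^{1/(\beta+2)},\qquad \Lambda=m_k^{2/(\beta+4)},\qquad \Lambda=(m_k/\sqrt{\tau_k})^{2/(\beta+4)}.
\]
Use $R_k\le1$ and average over $k$. In each of the three theorems, the leftmost quantity is at most the middle one, so it remains to bound the leftmost quantity from below. This is done in Appendix~\ref{app:lower}.

\subsection{Upper Bound in Theorem~\ref{thm:ens}}

For a label with $m=n\tau$, and for $0\le j\le J$, define
\begin{equation}\label{eq:pq}
q_j=m^{-\frac\beta2\cdot\frac{\theta^j-1}{\theta^{J+1}-1}},\qquad r=q_J=m^{-s_J},\qquad p_j=r/q_j .
\end{equation}
The $q_j$ decrease from $1$ to $r$, and the $p_j$ increase from $r$ to $1$. Comparing exponents shows that $p_j^\theta q_{j+1}=m^{-\beta/2}$ for $j<J$. Since $s_J<1$, we obtain
\begin{equation}\label{eq:id}
p_jq_j=r,\qquad mp_j\ge1,\qquad p_jq_{j+1}=(mp_j)^{-\beta/2}\quad(j<J).
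\end{equation}

For $0\le j<J$, let $f^j$ be the output of $\cA(1/p_j,1/q_{j+1})$. The ensemble is
\[
F(\x)=\max\big(\{0\}\cup\{j+1:f^j(\x)>0\}\big),
\]
which is nondecreasing in each $f^j(\x)$.

By Chernoff's bound, $n^+\ge m/2$ and $n^-\ge n/4$, except with probability at most $2e^{-m/8}=O(r)$. Condition on labels for which both hold. Since $\tau\le n^{-1/2}$, we have $nq_{j+1}\ge m^2r\ge m\ge mp_j$. The $j$-th fit therefore has $\omega\le4/(mp_j)$.

By Assumption~\ref{as:main} and \eqref{eq:id}, there is a $\w_j$ with $\|\w_j\|^2\le mp_j$ and $R^{pa}(\w_j)\le c_0p_jq_{j+1}$. Inequality \eqref{eq:emp} now gives
\[
\widehat H^+(f^j)\le p_jV_j,\qquad \widehat H^-(f^j)\le q_{j+1}V_j,\qquad V_j:=2\sqrt{\frac{\widehat R^{pa}(\w_j)}{p_jq_{j+1}}}+1536,
\]
and $\E V_j^2=O(c_0)$.

Suppose a test pair has $F(\x^+)\le F(\x^-)=j$. Then $f^j(\x^+)\le0$ if $j<J$, and $f^{j-1}(\x^-)>0$ if $j>0$. Apply the replacement argument of Appendix~\ref{app:base} to all the fits at once. It bounds the probability of this event by the probability that a random training pair has $f^j(\x^+)\le1/4$ and $f^{j-1}(\x^-)\ge-1/4$. Given $S$, the two members of that pair are independent. The probability is thus at most
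\[
4\,\E\big[\widehat H^+(f^j)\,\widehat H^-(f^{j-1})\big]\le4p_jq_j\,\E[V_jV_{j-1}]=O(r).
\]
For $j=0$ or $j=J$, omit the undefined condition and factor, and use $q_0=p_J=1$. Summing over $j$ and averaging over the labels proves the claim. \qed

\section{Lower Bounds for Macro-AUC}\label{app:lower}

In Appendices~\ref{app:ens}--\ref{app:minimax}, the distribution has one \emph{block} for each distinct value $\tau$ among $\tau_1,\dots,\tau_K$. The positive atoms of this block have total mass $\tau$, and have $y_k=+1$ exactly for those $k$ with $\tau_k=\tau$. Atoms called negative have all labels equal to $-1$. The distinct values of $\tau$ sum to at most $1/2$. We verify Assumption~\ref{as:main} with $c_0=1$.

\subsection{Lower Bounds in Theorems~\ref{thm:u2} and~\ref{thm:ens}}\label{app:ens}

The lower bound in Theorem~\ref{thm:u2} is the case $J=1$ of Theorem~\ref{thm:ens}. We prove the latter in four steps. Put $T=3J+1$. We will first choose a small $\sigma\in(0,1/4)$ depending on $\beta,J$, and then a small $\zeta\in(0,1)$ depending on $M,J$.

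\paragraph{Step 1: the distribution.}
Different blocks use orthogonal subspaces. Fix a block, let $m=n\tau$, take $p_j,q_j,r$ from \eqref{eq:pq}, and put $D_j=\lceil mp_j\rceil\le2mp_j$. Take orthonormal vectors
\[
\vu,\qquad \ve_j,\ \vz_{j,i}\ \ (0\le j\le J,\ i\in[D_j]),\qquad \vc_j,\ \vo_j\ \ (1\le j\le J),\qquad \va_{jl},\ \va'_{jl}\ \ (0\le j<l\le J).
\]
Set $\vc_0=\mathbf 0$ and $\vxi_{j,i}=\vz_{j,i}-D_j^{-1}\sum_{i'}\vz_{j,i'}$. The block has the following atoms.
\begin{center}
\begin{tabular}{lllll}
\toprule
Atom & Indices & Class & Vector & Mass\\
\midrule
$\sP_{j,i}$ & $0\le j\le J$, $i\in[D_j]$ & $+$ & $\vc_j+\ve_j+\vxi_{j,i}$ & $\zeta\sigma\tau p_j/D_j$\\
$\sN_j$ & $1\le j\le J$ & $-$ & $\vc_j$ & $\zeta\sigma q_j$\\
$\sO_j$ & $1\le j\le J$ & $+$ & $\vo_j-2\ve_j$ & $\sigma\tau p_j$\\
$\sA^+_{jl}$ & $0\le j<l\le J$ & $+$ & $\va_{jl}-\ve_j/T+\va'_{jl}/(T\sqrt{D_j})$ & $\sigma\tau p_j$\\
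$\sA^-_{jl}$ & $0\le j<l\le J$ & $-$ & $\va_{jl}+\ve_l/T$ & $\sigma q_l$\\
$\sU$ & & $+$ & $3\vu$ & the rest of $\tau$\\
\bottomrule
\end{tabular}
\end{center}
The actual input is one third of the listed vector, so it lies in the unit ball. For a weight vector $\w$, write $\vv=\w/3$ and $v(\cdot)=\ip{\vv}{\cdot}$. The score of an atom is then $b$ plus $v$ of its listed vector. Let $\sP_j=\{\sP_{j,i}:i\in[D_j]\}$.

For small $\sigma$, the mass of $\sU$ is positive. The number $q_1$ is a fixed negative power of $n\tau\ge1$, and the values of $\tau$ are distinct powers of two. Thus the sum of $q_1$ over all blocks is bounded by a constant. For small $\sigma$, the negative atoms of all blocks therefore have total mass at most $1/4$. Put the remaining mass, which is at least $1/4$, on a negative atom $\sN_0$ at the origin. This atom is shared by all blocks.

From now on, fix a label of the block. For this label, the $P^+$-mass of a positive atom is its mass divided by $\tau$. The $P^-$-mass of a negative atom is between $1$ and $4/3$ times its mass. Atoms of other blocks count as negatives.

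\paragraph{Step 2: Assumption~\ref{as:main} holds.}
Here $C_1,C_2,C_3$ depend only on $\beta$ and $J$. The unit vector $\w=\vu$ gives score $1$ to $\sU$ and $0$ to everything else, so $R^{pa}(\vu)\le C_1\sigma$.

For $0\le t\le J$, define $\w^{(t)}=3\vv$ by
\[
v(\vu)=v(\ve_j)=T,\qquad v(\vo_j)=3T,\qquad v(\va_{jl})=3j+2,\qquad v(\va'_{jl})=T^2\sqrt{D_j}\ \text{ for }j<t,
\]
with all other coordinates zero. With the convention $D_{-1}=1$, we have $\|\w^{(t)}\|\le C_2\sqrt{D_{t-1}}$.

The atom $\sA^-_{jl}$ has score $3j+3\le T-1$, and all other negatives have score $0$. The atom $\sA^+_{jl}$ with $j\ge t$ has score $3j+1$, and all other positives have score at least $T$. Hence the only pairs with nonzero hinge loss are $(\sA^+_{jl},\sA^-_{j'l'})$ with $t\le j\le j'$. Such a pair has loss at most $T$. Since $l'\ge j+1$, its probability is at most
\[
\tfrac43\sigma^2p_jq_{j+1}=\tfrac43\sigma^2(mp_j)^{-\beta/2}\le\tfrac43\sigma^2(D_t/2)^{-\beta/2}.
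\]
Consequently, $R^{pa}(\w^{(t)})\le C_3\sigma^2D_t^{-\beta/2}$ for $t<J$. Moreover $R^{pa}(\w^{(J)})=0$, so the label is linearly separable.

Choose $\sigma$ so that $\max\{C_1\sigma,C_3\sigma^2\}\le C_2^{-\beta}$. For $1\le\Lambda<C_2$, use $\vu$. For $C_2\sqrt{D_{t-1}}\le\Lambda<C_2\sqrt{D_t}$ with $t<J$, use $\w^{(t)}$. For all larger $\Lambda$, use $\w^{(J)}$. In each case, the norm is at most $\Lambda$ and the risk is at most $\Lambda^{-\beta}$.

\paragraph{Step 3: a typical sample.}
Let $\mathcal E$ be the event that, for all admissible indices,
\[
\#\sP_j\le D_j/2,\qquad \#\sO_j\ge2MT\,\#\sP_j,\qquad \#\sA^+_{jl}\ge2MT\,\#\sP_j,\qquad \#\sA^-_{jl}\ge2MT\,\#\sN_l .
\]
Since $\E\,\#\sP_j\le\zeta D_j$, each condition of the first kind fails with probability at most $2\zeta$. By Lemma~\ref{lem:count}, each of the others fails with probability at most $(2MT+1)\zeta$. Choose $\zeta$ so that $\Pr(\mathcal E)\ge1/2$. The rest of the argument is deterministic on $\mathcal E$, and so applies to all fits simultaneously.

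\paragraph{Step 4: each fit resolves at most one index.}
Let $f$ be any fit. By Definition~\ref{def:fit}, $\vv$ is the sum over the sample of $\alpha_iy_{ik}$ times the listed vector of the $i$-th point, with multipliers $\alpha_i=g_i/(18\lambda)\ge0$. For an atom or a set of atoms $X$, let $[X]$ be the sum of the multipliers of the sample points in $X$. Reading off coordinates gives
\begin{gather}
v(\ve_j)=[\sP_j]-2[\sO_j]-\frac1T\sum_{l>j}[\sA^+_{jl}]-\frac1T\sum_{l<j}[\sA^-_{lj}],\label{eq:ve}\\
v(\vc_j)=[\sP_j]-[\sN_j],\quad v(\vo_j)=[\sO_j]\quad(j\ge1),\qquad v(\va'_{jl})=\frac{[\sA^+_{jl}]}{T\sqrt{D_j}},\label{eq:vc}
\end{gather}
where $[\sO_0]=0$. The inner product $\ip{\vxi_{j,i}}{\vxi_{j,i'}}$ equals $1-1/D_j$ if $i=i'$ and $-1/D_j$ otherwise. Hence, for $0\le j\le J$,
\begin{equation}\label{eq:gap}
f(\sP_{j,i})-f(\sN_j)=v(\ve_j)-\frac{[\sP_j]}{D_j}+[\sP_{j,i}].
\end{equation}

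Say that $f$ \emph{resolves} $j$ if $v(\ve_j)>[\sP_j]/D_j$. If it does not, then \eqref{eq:gap} gives $f(\sP_{j,i})\le f(\sN_j)$ for every atom $\sP_{j,i}$ absent from the sample. If it does, then $v(\ve_j)>0$, and \eqref{eq:ve} gives
\begin{equation}\label{eq:res}
2[\sO_j]<[\sP_j],\qquad [\sA^+_{jl}]<T[\sP_j]\quad(l>j),\qquad [\sA^-_{lj}]<T[\sP_j]\quad(l<j).
\end{equation}

We use the following consequence of Definition~\ref{def:regular}.
\begin{quote}
$(\star)$ Suppose an atom $X$ and a set of atoms $Y$ are trained with the same loss, and $\#X\ge2MT\,\#Y$. If the margin of $X$ is nonpositive, or is smaller than every margin in $Y$, then $[X]\ge2T[Y]$.
\end{quote}
Indeed, in either case every multiplier in $Y$ is at most $M$ times every multiplier in $X$.

\emph{Claim 1: if $f$ resolves $l\ge1$, then $[\sN_l]\ge[\sP_l]/2$.}
Suppose not. Then $v(\vc_l)>[\sP_l]/2>[\sO_l]$ by \eqref{eq:vc} and \eqref{eq:res}. Using \eqref{eq:gap} and $v(\ve_l)>0$, we get for every $i$
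\[
f(\sP_{l,i})>f(\sN_l)=b+v(\vc_l)>b+v(\vo_l)>f(\sO_l).
\]
By $(\star)$, $[\sO_l]\ge2T[\sP_l]$, which contradicts \eqref{eq:res}.

\emph{Claim 2: $f$ cannot resolve two indices $j<l$.}
Suppose it does. By \eqref{eq:vc} and \eqref{eq:res},
\[
T\big(f(\sA^+_{jl})-f(\sA^-_{jl})\big)=\frac{[\sA^+_{jl}]}{TD_j}-v(\ve_j)-v(\ve_l)<\frac{[\sP_j]}{D_j}-v(\ve_j)<0 .
\]
So at least one of these two atoms has a nonpositive margin. If it is $\sA^+_{jl}$, then $(\star)$ gives $[\sA^+_{jl}]\ge2T[\sP_j]$. If it is $\sA^-_{jl}$, then $(\star)$ and Claim~1 give $[\sA^-_{jl}]\ge2T[\sN_l]\ge T[\sP_l]$. Both contradict \eqref{eq:res}. Every use of $(\star)$ in these two claims compared atoms with the same label vector, and hence the same loss.

\emph{Conclusion.}
There are $J+1$ indices, so any $J$ fits leave some index $j$ unresolved by all of them. Every nondecreasing function $F$ of these fits then has $F(\sP_{j,i})\le F(\sN_j)$ for all unsampled $\sP_{j,i}$. On $\mathcal E$, these atoms have $P^+$-mass at least $\zeta\sigma p_j/2$. The atom $\sN_j$ has $P^-$-mass at least $\zeta\sigma q_j$, also when $j=0$. Thus
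\[
R_k(F)\ge\tfrac12\zeta^2\sigma^2p_jq_j=\tfrac12\zeta^2\sigma^2m_k^{-s_J}.
\]
Taking expectations and averaging over $k$ proves the bound with $c=\zeta^2\sigma^2/4$. \qed

\subsection{Lower Bound in Theorem~\ref{thm:u1}}

For a block with $m=n\tau$, let
\[
p=\min\big\{1,\ \tau^{-\frac2{\beta+4}}m^{-\frac\beta{\beta+4}}\big\},\qquad D=\lceil mp\rceil,\qquad T=4 .
\]
Then $mp\ge1$ and $\tau p^2\le(mp)^{-\beta/2}$. With the conventions of Appendix~\ref{app:ens}, use the following block.
\begin{center}
\begin{tabular}{llll}
\toprule
Atom & Class & Vector & Mass\\
\midrule
$\sP_i$, $i\in[D]$ & $+$ & $\ve+\vxi_i$ & $\zeta\sigma\tau p/D$\\
$\sA^+$ & $+$ & $\va-\ve/T+\va'/(T\sqrt D)$ & $\sigma\tau p$\\
$\sA^-$ & $-$ & $\va+\ve/T$ & $\sigma\tau p$\\
$\sU$ & $+$ & $3\vu$ & the rest of $\tau$\\
\bottomrule
\end{tabular}
\end{center}
The origin $\sN_0$ again receives the remaining mass, which is at least $1/4$.

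Step~2 applies with $J=1$ and $\ve_0=\ve_1=\ve$. The only pair with nonzero loss under $\w^{(0)}$ is $(\sA^+,\sA^-)$, and its probability is at most $\frac43\sigma^2\tau p^2\le\frac43\sigma^2(D/2)^{-\beta/2}$. So Assumption~\ref{as:main} holds for small $\sigma$. As in Step~3, for small $\zeta$, with probability at least $1/2$ we have $\#\sP\le D/2$ and $\#\sA^\pm\ge2MT\,\#\sP$.

On this event, let $f$ be an unweighted fit, and suppose that $v(\ve)>[\sP]/D$. Since
\[
v(\ve)=[\sP]-([\sA^+]+[\sA^-])/T,
\]
we have $[\sA^\pm]<T[\sP]$. It follows that
\[
T\big(f(\sA^+)-f(\sA^-)\big)=\frac{[\sA^+]}{TD}-2v(\ve)<0 .
\]
One of $\sA^\pm$ therefore has a nonpositive margin. All atoms now have the same loss, so $(\star)$ shows that the multipliers of this atom sum to at least $2T[\sP]$. This is a contradiction.

Hence $v(\ve)\le[\sP]/D$ for every unweighted fit. By \eqref{eq:gap}, all these fits score each unsampled $\sP_i$ no higher than the origin, and so does any nondecreasing combination of them. Its risk on this label is at least $\zeta\sigma p/8$. Take expectations and average over the labels. \qed

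\subsection{Lower Bound in Theorem~\ref{thm:pa}}\label{app:minimax}

This is a standard argument based on unseen points. For each block, let $p=m^{-\beta/(\beta+2)}$, so that $p=(mp)^{-\beta/2}$ and $mp\ge1$. Let $D=\lceil mp\rceil$ and $\sigma=3^{-\beta/2}$. The block has one heavy positive atom of mass $(1-\sigma p)\tau$, and $D$ light positive atoms of mass $\sigma p\tau/D\le1/n$ each. The remaining mass, which is at least $1/2$, is divided equally among $n$ negative atoms shared by all blocks. Assign the atoms to a fixed set of orthonormal vectors by a uniformly random bijection.

For every bijection, the vector of the heavy atom has norm $1$ and pairwise hinge risk $\sigma p=(3mp)^{-\beta/2}$. The sum of the vectors of the positive atoms of the block has norm at most $\sqrt{3mp}$ and risk $0$. So Assumption~\ref{as:main} holds.

Fix a light atom and a negative atom. Since $n\ge1/\tau\ge4$, both are absent from the sample with probability at least $(1-2/n)^n\ge1/16$. In that case, exchanging their vectors preserves both the sample and the law of the bijection. Any algorithm therefore misorders them with conditional probability at least $1/2$. Summing over these pairs gives $\E R_k\ge\sigma p/64$, where the expectation includes the bijection. Average over $k$, and then fix a bijection for which the expected risk is at least its mean. \qed

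\subsection{Proof of Theorem~\ref{thm:pop}}

\paragraph{Upper bound for the hinge loss.}
A misordered pair has $h(f(\x^+))+h(-f(\x^-))\ge2$. Since $\rho\ge1$, the risk $R(f_\lambda)$ is at most half the optimal objective value. If $R^{pa}(\w)\le\varepsilon$, Lemma~\ref{lem:sqrt} gives
\[
R(f_\lambda)\le\sqrt{\rho\varepsilon}+6\lambda(1+\|\w\|^2).
\]
Let $\lambda\to0$.

\paragraph{Lower bound: the distribution.}
Let $L\in(0,\infty]$ be the supremum of the slopes of $\ell$, and let $g_*=-\ell'(0)$. There are $t_0,g_0>0$ such that all slopes on $(-\infty,t_0]$ are at least $g_0$. Fix $\mu\in(0,1)$, with $\mu<\sqrt{\rho\varepsilon}$ if $L<\infty$. It suffices to show that $W\ge\mu$.

If $L<\infty$, put $G=L$. Otherwise, let $G$ be the supremum of the slopes on $\{t:\mu\ell(t)\le(1+\rho)\ell(0)\}$. This set is bounded below, so $G<\infty$. In both cases, a positive atom of mass $\mu$ has slope at most $G$ under $f_\lambda$; in the second case this follows by comparing the objective with its value at $f=0$.

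Choose, in this order,
\begin{itemize}
\item $\gamma>0$ with $\mu G/(\rho L)<\gamma<\varepsilon/\mu$;
\item $t_1\ge t_0$ such that all slopes on $(-\infty,-t_1]$ exceed $\mu G/(\rho\gamma)$, and put $a=t_0/t_1$;
\item $\alpha\in(0,1-\mu)$ with $\mu\gamma+\alpha(1+\gamma)\le\varepsilon$.
\end{itemize}
Then take $\kappa$ large and $\eta>0$ small, depending on these quantities but not on $\lambda$. With orthonormal $\ve,\vz,\vo$, define the class-conditional distributions as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Atom & Class & Vector & Conditional mass\\
\midrule
$\sP$ & $+$ & $\ve$ & $\mu$\\
$\sA^+$ & $+$ & $a\vz$ & $\alpha$\\
$\sO$ & $+$ & $\vo-\kappa\ve$ & $1-\mu-\alpha$\\
$\sN$ & $-$ & $\mathbf 0$ & $1-\eta$\\
$\sA^-$ & $-$ & $\vz+(\gamma/\eta)\ve$ & $\eta$\\
\bottomrule
\end{tabular}
\end{center}
Multiply all vectors by a common factor $\delta>0$ that puts them in the unit ball, and write $\vv=\delta\w$. Taking $v(\ve)=1$, $v(\vz)=0$ and $v(\vo)$ sufficiently large gives pairwise hinge risk $\mu\gamma+\alpha(1+\gamma)\le\varepsilon$.

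\paragraph{Lower bound: the minimizer.}
Fix $\lambda>0$ and let $f=f_\lambda$. Let $[X]$ be the mass of $X$ times its slope in the optimality condition, with an additional factor $\rho$ for negative atoms. With $\lambda'=2\lambda/\delta^2$, that condition reads
\begin{gather*}
\lambda'v(\ve)=[\sP]-\kappa[\sO]-(\gamma/\eta)[\sA^-],\qquad \lambda'v(\vz)=a[\sA^+]-[\sA^-],\qquad \lambda'v(\vo)=[\sO],\\
2\lambda b=[\sP]+[\sA^+]+[\sO]-[\sN]-[\sA^-].
\end{gather*}
Suppose that $v(\ve)\ge0$. Since $[\sP]\le\mu G$, we get
\[
[\sO]\le\mu G/\kappa,\qquad [\sA^-]\le\eta\mu G/\gamma .
\]
For large $\kappa$, the first inequality makes the slope at $\sO$ smaller than $g_0$, so $f(\sO)>t_0$. The second makes the slope at $\sA^-$ at most $\mu G/(\rho\gamma)$, so $b+v(\vz)\le f(\sA^-)<t_1$.

Next we show that $b\le0$. If $b>0$, then $[\sP]\le\mu g_*$ and $[\sN]\ge(1-\eta)g_*$. Moreover, $[\sA^+]\le\alpha g_*$ if $v(\vz)\ge0$, and $[\sA^+]<[\sA^-]/a$ otherwise. Therefore
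\[
2\lambda b\le(\mu+\alpha+\eta-1)g_*+\frac{\mu G}{\kappa}+\frac{\eta\mu G}{a\gamma}.
\]
The right side is negative for large $\kappa$ and small $\eta$, which is a contradiction.

It follows that $f(\sA^+)=(1-a)b+a(b+v(\vz))<t_0$, and so $[\sA^+]\ge\alpha g_0$. For large $\kappa$ and small $\eta$,
\[
\lambda'a\,v(\vz)\ge a^2\alpha g_0-\frac{a\eta\mu G}{\gamma}\ge\frac{\mu G}{\kappa}\ge\lambda'v(\vo).
\]
Hence $f(\sO)\le b+v(\vo)\le f(\sA^+)<t_0$, contradicting $f(\sO)>t_0$.

We conclude that $v(\ve)<0$ for every $\lambda>0$. Thus $\sP$ is ranked strictly below $\sN$, and $\inf_\lambda R(f_\lambda)\ge\mu(1-\eta)$. Letting $\eta\to0$ gives $W\ge\mu$. \qed

\end{document}
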